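\documentclass[11pt]{article}

\usepackage[T1]{fontenc}
\usepackage{amsmath,amsthm,amssymb,mathtools}
\usepackage[letterpaper,margin=1in]{geometry}
\usepackage{algorithm,algpseudocode}
\usepackage{booktabs}
\usepackage[colorlinks,hypertexnames=false]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}

\DeclarePairedDelimiter\abs{\lvert}{\rvert}
\DeclarePairedDelimiter\norm{\lVert}{\rVert}
\DeclareMathOperator{\E}{\mathbb{E}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\Imag}{Im}
\newcommand{\Id}{\mathbb{I}}
\newcommand{\dtr}{\mathrm{d}_{\mathrm{tr}}}
\newcommand{\dd}{\,\mathrm{d}}

\begin{document}
\title{A Short Proof of Optimal Trace Distance Estimation}
\author{Claude}
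\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a short, self-contained proof of the theorem of Chen, Gao, and Wang
(2026) that
\[
O\!\left(\frac{d^2}{\varepsilon^2\log^2(d)\max\{1,\varepsilon^2\log^2(d)\}}\right)
\]
samples determine the trace distance of two $d$-dimensional quantum states up to
additive error $\varepsilon$. Our estimator uses one polynomial construction for
all $d$ and $\varepsilon$, and it performs no tomography. Its bias is controlled
by Sylvester's law of inertia. Its variance is controlled by just two parameters
of the polynomial, the degree and the Lipschitz constant.
\end{abstract}

\tableofcontents
\newpage

\section{Introduction}

How well two density operators $\rho,\sigma$ on $\mathbb C^d$ can be told apart
by a measurement is quantified by their trace distance (cf.\ \cite{Wat18}),
\[
\dtr(\rho,\sigma)=\frac12\norm{\rho-\sigma}_1=\tr(\rho-\sigma)_+ ,
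\]
where $A_+$ is the positive part of a Hermitian matrix $A$. We consider the
number of samples of $\rho$ and $\sigma$ needed to estimate this quantity with
additive error $\varepsilon$ when neither state is known.

\paragraph{Upper bounds.}
Learning both states costs $O(d^2/\varepsilon^2)$ samples \cite{OW16}. For states
of rank at most $r$, the bound $\widetilde O(r^2/\varepsilon^5)$ of \cite{WZ24}
was eventually lowered to $O(r^2/\varepsilon^2)$ in \cite{LT26}. Optimal
logarithmic savings over tomography were found for the entropy \cite{CGW26a} and
the spectrum \cite{BST26} of a single state. Chen, Gao, and Wang \cite{CGW26b}
then obtained such savings for the trace distance, where the two unknown matrices
need not commute.

\paragraph{Lower bounds.}
Wang \cite[Theorem~5.14]{Wan26} proved a lower bound of the same order as the
upper bound of \cite{CGW26b}. The optimal rate is therefore
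$d^2/(\varepsilon\log d)^2$ when $\varepsilon\log d\le1$, and
$d^2/(\varepsilon\log d)^4$ otherwise.

\medskip
The proof in \cite{CGW26b} treats these two regimes with different polynomials
and different variance arguments. It also removes the large eigenvalues by
tomography and corrects for their removal with a third polynomial. This leads us
to ask:
\[
\textit{Do both rates follow from one polynomial and one variance bound?}
\]

\subsection{Main result}

We show that they do, and so obtain a new proof of the following theorem.

\begin{theorem}[{\cite[Theorem~1.1]{CGW26b}}]\label{thm:main}
For all $d\ge2$ and $0<\varepsilon\le1$, there is a quantum algorithm that takes
\[
O\!\left(\frac{d^2}{\varepsilon^2\log^2(d)\max\{1,\varepsilon^2\log^2(d)\}}\right)
\]
samples of any two density operators $\rho,\sigma$ on $\mathbb C^d$ and, with
probability at least $2/3$, outputs a number within $\varepsilon$ of
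$\dtr(\rho,\sigma)$.
\end{theorem}

The same argument gives the low-rank upper bound of
\cite[Corollary~1.2]{CGW26b}, without the dimension reduction of \cite{LT26}.

\begin{corollary}\label{cor:rank}
If $\rho$ and $\sigma$ are promised to have rank at most $r$, where $r\ge2$, then
$d$ can be replaced by $r$ in the sample bound of Theorem~\ref{thm:main}.
\end{corollary}

Our proof uses only textbook linear algebra, complex analysis, and probability.
Table~\ref{tab:compare} shows what it replaces.

\begin{table}[!htp]
\centering\small
\caption{Ingredients of the two proofs of Theorem~\ref{thm:main}.}
\label{tab:compare}
\begin{tabular}{p{0.19\textwidth}p{0.38\textwidth}p{0.33\textwidth}}
\toprule
Step & \cite{CGW26b} & This paper\\
\midrule
Large eigenvalues & Tomography, compression, and a correction polynomial
 & No separate treatment\\ \addlinespace
Approximation & One polynomial per regime; multiscale telescoping with varying
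 degrees & One integral formula; Sylvester's law of inertia\\ \addlinespace
Variance & Hoeffding decomposition, kernel formulas, and sums over cycles
 & An exact Gaussian identity and a norm bound\\ \addlinespace
Derivatives of the polynomial & All orders, through separated divided differences
 & First order only; Bernstein's lemma gives the rest\\
\bottomrule
\end{tabular}
\end{table}

\begin{remark}[Relation to \cite{CGW26b,CGW26a}]
From \cite{CGW26b} we keep the plan of measuring an unbiased estimator of a trace
polynomial of degree $O(\sqrt d/\varepsilon)$ on labelled samples. Jackson
kernels, Chebyshev filters in $\rho+\sigma$, and eigenvalue counting also occur
there. The exponent in our variance bound was found in
\cite[Proposition~3.2]{CGW26a} for a particular polynomial in one state, also
without tomography. Our effective dimension \eqref{eq:effective} is essentially
the one in \cite[Lemma~4.3]{CGW26a}. We show that this exponent is valid for
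every Lipschitz trace polynomial in two noncommuting states.
\end{remark}

\subsection{Technique overview}

\paragraph{Counting eigenvalues.}
Let $X$ and $Y$ be equal multiples of $\rho+\sigma$ and $\rho-\sigma$, and let
$\nu$ count positive eigenvalues. Then
$\tr Y_+=\int_0^\infty\nu(Y-\lambda)\dd\lambda$. By Sylvester's law, the count is
unchanged if $Y-\lambda$ is replaced by $P^{1/2}(Y-\lambda)P^{1/2}$, for any
$P\succ0$. Taking $P\approx(X+\lambda+1/d)^{-1}$ brings all spectral scales to
order one. A polynomial step function $q$ of degree $O(1/\varepsilon)$ then
suffices, and we use
\[
\int_0^1\tr q\bigl(P_\lambda(X)(Y-\lambda)\bigr)\dd\lambda .
\]
The exact count does not depend on $P$, so a rough polynomial approximation
$P_\lambda$ of the inverse, of degree $O(\sqrt d)$, is enough.

With exact resolvents, integrals of this kind are known to represent quantum
$f$-divergences \cite{BHT25,LHC25}. Yoeli and Gour \cite{YG26} use eigenvalue
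counting and Sylvester's law in that setting to prove Frenkel's integral formula.

\paragraph{Polynomial estimation.}
We estimate a polynomial $f$ by quantum $U$-statistics \cite{GB10} on a Poisson
number of samples, as is customary for classical distributions (see, e.g.,
\cite{JHW18}). With $n$ samples of each state on average, the variance is exactly
that of
\[
f\bigl(\rho+n^{-1/2}\sqrt\rho\,G_1,\ \sigma+n^{-1/2}\sqrt\sigma\,G_2\bigr),
\]
where $G_1,G_2$ are complex Gaussian matrices. This is a version of the
normal-ordering rule for coherent states, and it follows by comparing two
generating functions.

\paragraph{Bounding the variance.}
The Poincar\'e inequality reduces the task to bounding the gradient of $f$ at
these perturbed matrices. Each of them can be written as $A(A+H)$ with $A$
Hermitian, where $H$ acts on low-degree Gaussian polynomials with norm about
\[
\kappa=\min\{\sqrt{d/n},\,n^{-1/4}\}.
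\]
By Bernstein's lemma, a polynomial of degree $m$ that is bounded on positive
matrices grows by at most a factor $e^{O(m\kappa)}$ under such a perturbation. We
can afford a factor $d$ in the variance. For $m\approx\sqrt d/\varepsilon$, the
condition $m\kappa\lesssim\log d$ gives both rates.

\paragraph{Organization.}
The polynomial and its observable are defined in Section~\ref{sec:prelim}, and
the algorithm in Section~\ref{sec:estimator}. We bound the variance in
Section~\ref{sec:variance} and choose the parameters in Section~\ref{sec:main}.
Appendix~\ref{app:poly} verifies the two required properties of the polynomial.

\section{Preliminaries}\label{sec:prelim}

\subsection{Notation and classical facts}

We use $\norm{\cdot}_1$, $\norm{\cdot}_2$, and $\norm{\cdot}_\infty$ for the
trace, Hilbert--Schmidt, and operator norms, and $\preceq$ for the positive
semidefinite order. A scalar added to a matrix stands for that multiple of $\Id$.
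Logarithms are natural. The letter $C$ is a universal constant whose value can
change from line to line. A \emph{Gaussian matrix} has independent standard
complex Gaussian entries.

For Hermitian $A$, let $\nu(A)$ be the number of positive eigenvalues. This is
the largest dimension of a subspace on which $A$ is positive definite. Hence
$\nu$ is monotone for $\preceq$, and $\nu(S^\dagger AS)=\nu(A)$ for invertible
$S$ (Sylvester's law of inertia). We also use
\begin{equation}\label{eq:positive-part}
\tr A_+=\int_0^\infty\nu(A-\mu)\dd\mu,\qquad
\abs{\tr A_+-\tr B_+}\le\norm{A-B}_1 .
\end{equation}

The Chebyshev polynomials $T_k$ and $U_k$ of the first and second kind satisfy
$\abs{T_k}\le1$ and $\abs{U_k}\le k+1$ on $[-1,1]$. Moreover,
$T_k(1+b)\ge1+k^2b$ for $b\ge0$.

\begin{lemma}[Bernstein]\label{lem:bernstein}
Let $\psi(t)=\sum_{j=0}^m\psi_jt^j$ have matrix coefficients, and suppose that
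$\norm{\psi(t)}_\infty\le\Lambda$ on $[-1,1]$. Then
$\norm{\psi_j}_\infty\le\Lambda(em/j)^j$ for $1\le j\le m$.
\end{lemma}

\begin{proof}
Write $t\in\mathbb C$ as $(w+w^{-1})/2$ with $0<\abs w\le1$. Then
$\abs t\ge\sinh\log(1/\abs w)\ge\log(1/\abs w)$. The polynomial
$w^m\psi((w+w^{-1})/2)$ has norm at most $\Lambda$ on the unit circle, and hence
in the unit disc. Thus
$\norm{\psi(t)}_\infty\le\Lambda\abs w^{-m}\le\Lambda e^{m\abs t}$. Apply
Cauchy's estimate on the circle $\abs t=j/m$.
\end{proof}

\subsection{Trace polynomials}

In this paper, a \emph{trace polynomial} of degree at most $m$ is a function
$f(R_1,R_2)=\tr w(R_1,R_2)$, where $w$ is a polynomial of degree at most $m$ in
two noncommuting variables with scalar coefficients. It can be evaluated on
square matrices of any size. We call $f$ \emph{real} if it takes real values on
Hermitian pairs. By cyclicity of the trace, there are noncommutative polynomials
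$\Gamma_1,\Gamma_2$ of degree less than $m$, the \emph{gradients} of $f$, such
that
\begin{equation}\label{eq:gradient}
\frac{\mathrm d}{\mathrm dt}f(R_1+tE_1,R_2+tE_2)\Big|_{t=0}
=\sum_{s=1,2}\tr\bigl(\Gamma_s(R_1,R_2)E_s\bigr)
\end{equation}
for all complex matrices of a common size.

A pair $(R_1,R_2)$ is \emph{admissible} if $0\preceq R_1,R_2\preceq6\,\Id$. We
call $f$ \emph{$\Lambda$-Lipschitz} if
$\norm{\Gamma_s(R_1,R_2)}_\infty\le\Lambda$ for $s=1,2$ and all admissible pairs
of all sizes. The gradients of a real $f$ are Hermitian at Hermitian pairs. To
show that a real $f$ is $\Lambda$-Lipschitz, it is therefore enough to bound
\eqref{eq:gradient} in absolute value by $\Lambda(\norm{E_1}_1+\norm{E_2}_1)$ for
Hermitian $E_1,E_2$.

\subsection{The approximation polynomial}\label{sec:poly}

Fix positive integers $k$ and $K$ with $K$ odd, and put $\eta=1/k^2$.

\paragraph{A polynomial step function.}
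Let $p(u)=c\,(T_K(u)/u)^4$ be the Jackson-type kernel with $c$ chosen so that
$\int_{-1}^1p=1$. Define
\[
q(t)=\int_{-1}^t(1+u)\,p(u)\dd u ,
\]
a polynomial of degree less than $4K$. On $[-1,1]$, the quantity
$\abs{T_K(u)}=\abs{\sin(K\arcsin u)}$ is at most $\min\{1,K\abs u\}$, and it is
at least $2K\abs u/\pi$ when $\abs u\le1/K$. Thus $c\le CK^{-3}$ and
$p(u)\le CK\min\{1,(Ku)^{-4}\}$. It follows that
\begin{equation}\label{eq:kernel}
\int_{-1}^1\abs u\,p(u)\dd u\le\frac CK,\qquad
0\le q'(u)\le\frac{CK}{1+K^2u^2}\quad(\abs u\le1).
\end{equation}

\paragraph{A polynomial resolvent.}
We use a nonnegative variant of the residual polynomial of Chebyshev iteration.
For $0\le\lambda\le1$, write $b=\lambda+\eta$ and set
\begin{equation}\label{eq:P}
\theta_\lambda(x)=\frac{1+T_k(1-x)}{1+T_k(1+b)},\qquad
P_\lambda(x)=\frac{1-\theta_\lambda(x)}{x+b}.
\end{equation}
Since $\theta_\lambda(-b)=1$, the function $P_\lambda$ is a polynomial of degree
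$k-1$. For $0\le x\le1$ we have $0\le\theta_\lambda(x)\le2/(2+k^2b)$, and so
\begin{equation}\label{eq:resolvent}
1\le\frac1{1-\theta_\lambda(x)}\le1+\frac{2\eta}b\le3,\qquad
\lambda+(x+\eta)\le\frac1{P_\lambda(x)}\le\lambda+3(x+\eta).
\end{equation}

\paragraph{The construction.}
Define
\begin{equation}\label{eq:F}
F(X,Y)=\int_0^1\tr q\bigl(P_\lambda(X)(Y-\lambda)\bigr)\dd\lambda,\qquad
f_{k,K}(R_1,R_2)=12\,F\Bigl(\frac{R_1+R_2}{12},\frac{R_1-R_2}{12}\Bigr).
\end{equation}
The integral acts only on scalar coefficients, so $f_{k,K}$ is a trace polynomial
of degree at most $4kK$. It is real because $\tr((PZ)^j)$ is real for Hermitian
$P$ and $Z$.

\begin{proposition}[Polynomial bounds]\label{prop:poly}
The trace polynomial $f_{k,K}$ is $C\log(2k)$-Lipschitz. For every admissible
pair of $t\times t$ matrices,
\begin{equation}\label{eq:approx}
\abs[\big]{f_{k,K}(R_1,R_2)-\tr(R_1-R_2)_+}
\le\frac CK\Bigl(\tr(R_1+R_2)+\frac t{k^2}\Bigr).
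\end{equation}
\end{proposition}

Both statements are proved in Appendix~\ref{app:poly}.

\subsection{Polynomial observables}

Fix a real number $n>0$. For each integer $N\ge0$, define a linear map $O_N$ from
polynomials in the entries of a $2d\times2d$ matrix $x$ to operators on
$(\mathbb C^{2d})^{\otimes N}$ by $O_N(1)=\Id$ and
\begin{equation}\label{eq:observable}
O_N(x_{a_1b_1}\cdots x_{a_jb_j})
=n^{-j}\sum_{\substack{1\le i_1,\dots,i_j\le N\\ \text{distinct}}}\
\prod_{l=1}^j\bigl(\lvert b_l\rangle\langle a_l\rvert\bigr)^{(i_l)} .
\end{equation}
The superscript indicates the register acted on. Taking adjoints gives
$O_N(g)^\dagger=O_N(g^*)$, where $g^*(x)=\overline{g(x^\dagger)}$. If $g$ is real
on Hermitian matrices, then the polynomials $g$ and $g^*$ agree there. Hence
$g=g^*$, and $O_N(g)$ is Hermitian.

\begin{algorithm}[H]
\caption{$\mathsf{PoissonEstimate}(f,n)$}\label{alg:poly}
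\begin{algorithmic}[1]
\Require A real trace polynomial $f$, a number $n>0$, and samples of $\rho,\sigma$.
\State Draw $N$ from the Poisson distribution with mean $2n$.
\State Let $\tau=\rho\oplus\sigma$. Prepare $(\tau/2)^{\otimes N}$: for each
register, toss a fair coin and store the coin together with a sample of $\rho$ or
$\sigma$ accordingly.
\State Let $g(x)$ be the value of $f$ on the two diagonal $d\times d$ blocks of $x$.
\State Measure $O_N(g)$ and \Return the outcome $\widehat f$.
\end{algorithmic}
\end{algorithm}

\begin{proposition}[Mean and variance]\label{prop:gauss}
Write $\rho_1=\rho$ and $\rho_2=\sigma$. Let $G_1,G_2$ be independent $d\times d$
Gaussian matrices, and put $\xi_s=\rho_s+n^{-1/2}\sqrt{\rho_s}\,G_s$. The output
of Algorithm~\ref{alg:poly} satisfies
\[
\E[\widehat f\,]=f(\rho,\sigma),\qquad
\Var[\widehat f\,]=\E\abs[\big]{f(\xi_1,\xi_2)-f(\rho,\sigma)}^2 .
\]
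\end{proposition}

\begin{proof}
For a matrix variable $B$, let $g(\partial_B)$ be the result of substituting
$\partial/\partial B_{ba}$ for each $x_{ab}$ in $g$. The product rule gives
\[
g(\partial_B)\,(\Id+B/n)^{\otimes N}\big|_{B=0}=O_N(g),\qquad
g(\partial_B)\,e^{\tr(Bx)}\big|_{B=0}=g(x).
\]
Let $\langle\cdot\rangle$ denote the expectation in the state
$(\tau/2)^{\otimes N}$, averaged over $N$. The series below converge locally
uniformly, so they can be differentiated term by term. Since
$\E[z^N]=e^{2n(z-1)}$,
\begin{equation}\label{eq:generating}
\bigl\langle(\Id+B/n)^{\otimes N}\bigr\rangle=e^{\tr(B\tau)} .
\end{equation}
Applying $g(\partial_B)$ at $B=0$ gives
$\E[\widehat f\,]=g(\tau)=f(\rho,\sigma)$.

Next let $\xi=\tau+n^{-1/2}\sqrt\tau\,G$ for a $2d\times2d$ Gaussian matrix $G$.
The diagonal blocks of $\xi$ are distributed as $(\xi_1,\xi_2)$. We have
\[
\bigl\langle(\Id+B'/n)^{\otimes N}(\Id+B/n)^{\otimes N}\bigr\rangle
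=e^{\tr((B'+B+B'B/n)\tau)}
=\E\bigl[e^{\tr(B'\xi^\dagger)}e^{\tr(B\xi)}\bigr].
\]
The first equality is \eqref{eq:generating}. The second is the Gaussian formula
$\E e^{\tr(SG)+\tr(S'G^\dagger)}=e^{\tr(SS')}$ with $S=B\sqrt{\tau/n}$ and
$S'=\sqrt{\tau/n}\,B'$. Applying $g(\partial_{B'})g(\partial_B)$ at $B=B'=0$
gives
\[
\E[\widehat f^{\,2}]=\E[g(\xi^\dagger)g(\xi)]=\E\abs{g(\xi)}^2 .
\]
Finally, $\E g(\xi)=g(\tau)$, because nonconstant monomials in the entries of $G$
have mean zero. Subtracting $g(\tau)^2$ proves the variance formula.
\end{proof}

\section{The estimator}\label{sec:estimator}

Algorithm~\ref{alg:main} consists of one call to Algorithm~\ref{alg:poly}. The
universal constants $C_0,C_2\ge1$ are fixed in Proposition~\ref{prop:bias} and
Section~\ref{sec:main}, respectively.

\begin{algorithm}[H]
\caption{$\mathsf{TraceDistance}(d,\varepsilon)$}\label{alg:main}
\begin{algorithmic}[1]
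\Require $d\ge2$, $0<\varepsilon\le1$, and samples of $\rho,\sigma$.
\State Let $k=\lceil\sqrt d\,\rceil$, and let $K$ be the least odd integer with
$K\ge C_0/\varepsilon$.
\State Let $n=C_2\,d^2\min\{(\varepsilon\log d)^{-2},(\varepsilon\log d)^{-4}\}$.
\State Run $\mathsf{PoissonEstimate}(f_{k,K},n)$. If it draws $N>20n$, stop at
once and \Return $0$.
\State Otherwise, \Return its output.
\end{algorithmic}
\end{algorithm}

In the next two statements, $\widehat f$ is the output of
Algorithm~\ref{alg:poly} without the cutoff on $N$.

\begin{proposition}[Bias bound]\label{prop:bias}
If $C_0$ is large enough and $f=f_{k,K}$ is as in Algorithm~\ref{alg:main}, then
$\abs{\E[\widehat f\,]-\dtr(\rho,\sigma)}\le\varepsilon/2$.
\end{proposition}

\begin{proof}
By Proposition~\ref{prop:gauss} and \eqref{eq:approx}, the bias is at most
$C(2+d/k^2)/K\le3C\varepsilon/C_0$.
\end{proof}

The variance bound does not use the construction of the polynomial.

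\begin{proposition}[Variance bound]\label{prop:variance}
Let $f$ be a real $\Lambda$-Lipschitz trace polynomial of degree at most $m$,
where $m\ge1$. Let $\rho,\sigma$ be density operators of rank at most $r$. If
$n\ge(24m)^2$, then
\[
\Var[\widehat f\,]\le\frac{8\Lambda^2}{n}\,e^{48m\kappa},\qquad
\text{where }\ \kappa=\min\bigl\{\sqrt{r/n},\,n^{-1/4}\bigr\}.
\]
\end{proposition}

\section{Variance analysis}\label{sec:variance}

We need two lemmas. The first bounds the Gaussian perturbation as an operator on
a space of polynomials. The second bounds the effect of any small perturbation on
a noncommutative polynomial.

\subsection{Polynomials in Gaussian variables}

Consider polynomials in independent standard complex Gaussians $z_i$, not
involving their conjugates. Give them the Bargmann--Fock inner product
$\langle\varphi,\psi\rangle=\E[\overline\varphi\psi]$ \cite{Bar61}, with norm
$\norm{\cdot}_{L^2}$. Monomials are orthogonal, and
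$\norm{z^\alpha}_{L^2}^2=\alpha!$. Checking on monomials shows that
multiplication by $z_i$ is adjoint to $\partial_i$, and that
\begin{equation}\label{eq:poincare}
\norm{\varphi-\varphi(0)}_{L^2}^2\le\sum_i\norm{\partial_i\varphi}_{L^2}^2
\le\deg(\varphi)\,\norm{\varphi}_{L^2}^2 .
\end{equation}
For a vector $v$ of polynomials, put $\norm v_{L^2}^2=\sum_b\norm{v_b}_{L^2}^2$.

\begin{lemma}[Multiplication by a Gaussian matrix]\label{lem:creation}
Let $0\preceq D\preceq\Id$ be a fixed $d\times d$ matrix, and let $v$ be a
$\mathbb C^d$-valued polynomial of degree at most $j$ in the entries of
$G_1,G_2$. For $G\in\{G_1,G_2\}$,
\[
\norm{DGv}_{L^2}^2\le\bigl(\norm D_2^2+j\bigr)\norm v_{L^2}^2 .
\]
\end{lemma}

\begin{proof}
By unitary invariance of $G$, we may assume $D=\diag(\delta_1,\dots,\delta_d)$.
Write $\partial_{ab}=\partial/\partial G_{ab}$. Using adjointness twice,
\[
\langle G_{ab}v_b,G_{ac}v_c\rangle
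=\mathbf 1_{b=c}\norm{v_b}_{L^2}^2
+\langle\partial_{ac}v_b,\partial_{ab}v_c\rangle .
\]
Summing over $b,c$ and applying Cauchy--Schwarz gives
\[
\norm{(Gv)_a}_{L^2}^2\le\norm v_{L^2}^2+\sum_{b,c}\norm{\partial_{ac}v_b}_{L^2}^2 .
\]
Multiply by $\delta_a^2\le1$, sum over $a$, and use the second inequality in
\eqref{eq:poincare}.
\end{proof}

\subsection{Growth of bounded polynomials}

\begin{lemma}[Noncommutative Bernstein bound]\label{lem:growth}
Let $\Gamma$ be a noncommutative polynomial of degree at most $m$ whose operator
norm is at most $\Lambda$ on all admissible pairs. For $s=1,2$, let $A_s$ and
$H_s$ be operators on a finite-dimensional Hilbert space, with $A_s$ Hermitian,
$\norm{A_s}_\infty\le\sqrt2$, and $\norm{H_s}_\infty\le h$. Expand
\begin{equation}\label{eq:expansion}
\Gamma\bigl(A_1(A_1+zH_1),\,A_2(A_2+zH_2)\bigr)=\sum_{j=0}^m z^j\,\Phi_j .
\end{equation}
Then $\norm{\Phi_0}_\infty\le\Lambda$, and
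$\norm{\Phi_j}_\infty\le\Lambda(6mh/j)^j$ for $1\le j\le m$.
\end{lemma}

\begin{proof}
By scaling, assume $h=1$. Put $R_s(z)=(A_s+zH_s)^\dagger(A_s+zH_s)$. For
$\abs z\le1$ this pair is admissible, since $(\sqrt2+1)^2<6$. Taking $z=0$ gives
the bound on $\Phi_0$. Write
\[
\Gamma(R_1(z),R_2(z))=\sum_{0\le a,b\le m}\bar z^az^b\,\Psi_{a,b}.
\]
Discarding all terms that contain $\bar z$ leaves \eqref{eq:expansion}, so
$\Psi_{0,j}=\Phi_j$. For $t\in[-1,1]$, the average
\[
\frac1{2\pi}\int_0^{2\pi}e^{-ij\phi}\,
\Gamma\bigl(R_1(te^{i\phi}),R_2(te^{i\phi})\bigr)\dd\phi
=\sum_{a=0}^{m-j}t^{2a+j}\,\Psi_{a,a+j}
\]
has norm at most $\Lambda$. It is a polynomial in $t$ of degree at most $2m$, and
its coefficient of $t^j$ is $\Phi_j$. Apply Lemma~\ref{lem:bernstein} and $2e<6$.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:variance}}

\begin{proof}
By \eqref{eq:gradient}, the derivative of $f(\xi_1,\xi_2)$ with respect to
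$(G_s)_{ab}$ is the $(b,a)$ entry of
$n^{-1/2}\,\Gamma_s(\xi_1,\xi_2)\sqrt{\rho_s}$. Proposition~\ref{prop:gauss} and
the first inequality in \eqref{eq:poincare} give
\begin{equation}\label{eq:var-gradient}
\Var[\widehat f\,]
\le\frac1n\sum_{s=1,2}\E\norm[\big]{\Gamma_s(\xi_1,\xi_2)\sqrt{\rho_s}}_2^2
\le\frac2n\max_{s,v}\norm{\Gamma_s(\xi_1,\xi_2)v}_{L^2}^2 .
\end{equation}
Here $v$ ranges over constant unit vectors, and the last step expands $\rho_s$ in
its eigenbasis. Fix such a $v$ and $\Gamma\in\{\Gamma_1,\Gamma_2\}$.

We have $\xi_s=A_s(A_s+H_s)$, where
\[
A_s=(\rho_s+\kappa^2)^{1/2},\qquad D_s=A_s^{-1}\sqrt{\rho_s},\qquad
H_s=n^{-1/2}D_sG_s-\kappa^2A_s^{-1}.
\]
Hence $\Gamma(\xi_1,\xi_2)=\sum_j\Phi_j$, with $\Phi_j$ defined by
\eqref{eq:expansion}. Since $\kappa\le1$, we have $\norm{A_s}_\infty\le\sqrt2$.
Also $\norm{\kappa^2A_s^{-1}}_\infty\le\kappa$, $0\preceq D_s\preceq\Id$, and
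\begin{equation}\label{eq:effective}
\norm{D_s}_2^2=\tr\frac{\rho_s}{\rho_s+\kappa^2}
\le\min\{r,\kappa^{-2}\}\le n\kappa^2 .
\end{equation}
The last inequality holds because $n\kappa^2$ equals $r$ if $\kappa=\sqrt{r/n}$,
and equals $\kappa^{-2}$ if $\kappa=n^{-1/4}$.

Let $\mathcal H_j$ be the finite-dimensional Hilbert space of
$\mathbb C^d$-valued polynomials of degree at most $j$ in the entries of
$G_1,G_2$. Let $A_s$ act on $\mathcal H_j$ by multiplication; this action is
Hermitian and has norm at most $\sqrt2$. Let $H_s$ act by multiplication followed
by the orthogonal projection onto $\mathcal H_j$. By Lemma~\ref{lem:creation} and
\eqref{eq:effective}, this action has norm at most
\[
\sqrt{\kappa^2+j/n}+\kappa\le2\kappa+\sqrt{j/n}.
\]
Each word in $\Phi_j$ has exactly $j$ factors $H_s$, and each such factor raises
the degree by at most one. So when the word is applied to the constant vector
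$v$, the projections remove nothing. We may therefore compute $\Phi_jv$ with the
operators on $\mathcal H_j$.

The Lipschitz hypothesis covers matrices of all sizes, so Lemma~\ref{lem:growth}
applies on $\mathcal H_j$. It gives $\norm{\Phi_0v}_{L^2}\le\Lambda$ and, for
$j\ge1$,
\[
\frac{\norm{\Phi_jv}_{L^2}}{\Lambda}
\le\Bigl(\frac{12m\kappa}j+\frac{6m}{\sqrt{nj}}\Bigr)^j
\le\Bigl(\frac{24m\kappa}j\Bigr)^j+\Bigl(\frac{12m}{\sqrt n}\Bigr)^j
\le\frac{(24m\kappa)^j}{j!}+2^{-j}.
\]
Summing over $j$ yields
$\norm{\Gamma(\xi_1,\xi_2)v}_{L^2}\le\Lambda(e^{24m\kappa}+1)\le2\Lambda e^{24m\kappa}$.
Substitute this into \eqref{eq:var-gradient}.
\end{proof}

\section{Proof of the main theorem}\label{sec:main}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Write $L=\log d$, and fix $C_0$ as in Proposition~\ref{prop:bias}. By
Proposition~\ref{prop:poly}, the polynomial $f_{k,K}$ has degree at most $m=4kK$
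and is $\Lambda$-Lipschitz, where
\[
m\le C_1\sqrt d/\varepsilon,\qquad\Lambda\le C_1L
\]
for a universal constant $C_1$. Since $\varepsilon\le1$, we have
$n\ge C_2d^2/(\varepsilon^2(1+L)^4)$. The ratio $(1+L)^6/d$ is bounded over all
$d\ge2$. Thus $n\ge(24m)^2$ if $C_2$ is large enough, and
Proposition~\ref{prop:variance} applies with $r=d$. Moreover,
\[
m\kappa\le C_1\min\Bigl\{\frac d{\varepsilon\sqrt n},\
\frac{\sqrt d}{\varepsilon n^{1/4}}\Bigr\}\le\frac{C_1L}{C_2^{1/4}},
\]
using the first entry of the minimum if $\varepsilon L\le1$ and the second
otherwise. For large $C_2$, we obtain $e^{48m\kappa}\le d$ and
\[
\Var[\widehat f\,]\le\frac{8C_1^2L^2d}{n}
\le\frac{8C_1^2}{C_2}\cdot\frac{(1+L)^6}{d}\cdot\varepsilon^2
\le\frac{\varepsilon^2}{40}.
\]
By Chebyshev's inequality and Proposition~\ref{prop:bias}, the event
$\abs{\widehat f-\dtr(\rho,\sigma)}>\varepsilon$ has probability at most $1/10$.
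By Markov's inequality, so does the event $N>20n$. Algorithm~\ref{alg:main}
therefore succeeds with probability at least $4/5$. It never uses more than $20n$
samples, which is the claimed order.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:rank}]
Choose $k$ and $n$ with $r$ in place of $d$. Write $f_{k,K}=\tr w$, and use
instead the trace polynomial $f$ obtained by deleting the constant term of $w$.
This polynomial is real and has the same gradients. Its value at $(\rho,\sigma)$
is unchanged by restriction to the support of $\rho+\sigma$, which has dimension
at most $2r$. On that space, $f(\rho,\sigma)=f_{k,K}(\rho,\sigma)-f_{k,K}(0,0)$.
Applying \eqref{eq:approx} to both terms bounds the bias by $C/K$, which is at
most $\varepsilon/2$ for large $C_0$. Proposition~\ref{prop:variance} depends
only on the rank, so the rest of the preceding proof applies with $r$ in place of
$d$.
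\end{proof}

\section*{AI Use Disclosure}

The proofs and text of this paper were produced by an AI system.

\phantomsection
\appendix

\section{Proof of the polynomial bounds}\label{app:poly}

For an admissible pair, the matrices $X=(R_1+R_2)/12$ and $Y=(R_1-R_2)/12$
satisfy $0\preceq X\preceq\Id$ and $-X\preceq Y\preceq X$. Put $V=X+\eta$.
Suppressing the dependence on $\lambda\in[0,1]$, write
\[
b=\lambda+\eta,\qquad P=P_\lambda(X),\qquad W=P^{-1},\qquad
Z=Y-\lambda,\qquad M=P^{1/2}ZP^{1/2}.
\]
By \eqref{eq:resolvent},
\begin{equation}\label{eq:sandwich}
\lambda+V\preceq W\preceq\lambda+3V .
\end{equation}
In particular $-W\preceq Z\preceq W$, so the spectrum of $M$ lies in $[-1,1]$.
Note that $PZ=P^{1/2}MP^{-1/2}$.

\subsection{Approximation error}

\begin{proof}[Proof of \eqref{eq:approx}]
The definition of $q$ gives $\tr q(PZ)=\tr q(M)=\int_{-1}^1(1+u)p(u)\,\nu(M-u)\dd u$.
By Sylvester's law, $\nu(M-u)=\nu(Z-uW)$. Therefore
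\[
F(X,Y)=\int_{-1}^1p(u)J(u)\dd u,\qquad
J(u)=(1+u)\int_0^1\nu\bigl(Y-u(W-\lambda)-(1+u)\lambda\bigr)\dd\lambda .
\]
By \eqref{eq:sandwich}, the matrix $u(W-\lambda)$ lies between $-3\abs uV$ and
$3\abs uV$. Monotonicity of $\nu$ and the substitution $\mu=(1+u)\lambda$ give
\[
\int_0^{1+u}\nu(Y-3\abs uV-\mu)\dd\mu\le J(u)\le\tr(Y+3\abs uV)_+ .
\]
The left side equals $\tr(Y-3\abs uV)_+$, because
$Y-3\abs uV\preceq(1-\abs u)X\preceq(1+u)\Id$. Hence \eqref{eq:positive-part}
gives $\abs{J(u)-\tr Y_+}\le3\abs u\tr V$. Averaging against the probability
density $p$ and using \eqref{eq:kernel},
\[
\abs{F(X,Y)-\tr Y_+}\le\frac CK\tr V=\frac CK\Bigl(\tr X+\frac t{k^2}\Bigr).
\]
Multiplying by $12$ proves \eqref{eq:approx}.
\end{proof}

\subsection{Lipschitz constant}

For $W\succ0$ and Hermitian $Z$, define the matrix Poisson kernel
\begin{equation}\label{eq:poisson}
\Pi(W,Z)=W^{-1/2}\frac{K}{1+K^2M^2}W^{-1/2}
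=K\bigl(W+K^2ZW^{-1}Z\bigr)^{-1}
=\Imag\bigl((Z-iW/K)^{-1}\bigr),
\end{equation}
where $M=W^{-1/2}ZW^{-1/2}$ and $\Imag B=(B-B^\dagger)/(2i)$. Both equalities
follow by factoring out $W^{-1/2}$ on each side. We use a standard spectral
averaging identity (cf.\ \cite{CH94}): for fixed $W'\succ0$,
\begin{equation}\label{eq:averaging}
\int_{\mathbb R}\Pi(W',Y-\lambda)\dd\lambda=\pi\,\Id .
\end{equation}
Indeed, $(Y-iW'/K-\lambda)^{-1}$ has no poles in the closed upper half-plane and
equals $-\lambda^{-1}+O(\abs\lambda^{-2})$ at infinity. Closing the contour with a
semicircle shows that its integral over $[-T,T]$ tends to $i\pi\Id$ as
$T\to\infty$.

\begin{proof}[Proof of the Lipschitz bound in Proposition~\ref{prop:poly}]
Let a dot denote the derivative in a Hermitian direction $(\dot X,\dot Y)$. It
suffices to prove
$\abs{\dot F}\le C\log(2k)(\norm{\dot X}_1+\norm{\dot Y}_1)$. The derivative of
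$\tr q(PZ)$ is $\tr(q'(PZ)(P\dot Y+\dot PZ))$, and
$q'(PZ)=P^{1/2}q'(M)P^{-1/2}$. Thus
\begin{equation}\label{eq:dF}
\dot F=\tr(S\dot Y)+\int_0^1\tr\bigl(Mq'(M)\,W^{1/2}\dot PW^{1/2}\bigr)\dd\lambda,
\qquad S=\int_0^1P^{1/2}q'(M)P^{1/2}\dd\lambda .
\end{equation}

\emph{The first term.}
By \eqref{eq:kernel}, $0\preceq S\preceq C\int_0^1\Pi(W,Z)\dd\lambda$. Divide
$[0,1]$ into $O(\log(2k))$ intervals, on each of which $a\le b\le2a$ for some
$a>0$. On such an interval, \eqref{eq:sandwich} gives $W'\preceq W\preceq6W'$ for
the fixed matrix $W'=X+a$. Inversion reverses the order, so the middle expression
in \eqref{eq:poisson} shows that $\Pi(W,Z)\preceq6\,\Pi(W',Z)$. By
\eqref{eq:averaging}, each interval contributes at most $6\pi\Id$ to the
integral. Hence $\norm S_\infty\le C\log(2k)$.

\emph{The second term.}
By \eqref{eq:kernel}, $\norm{Mq'(M)}_\infty\le C$. The matrix
$W^{1/2}\dot PW^{1/2}$ is Hermitian and similar to $W\dot P$. The absolute values
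of the eigenvalues of any matrix sum to at most its trace norm, so
$\norm{W^{1/2}\dot PW^{1/2}}_1\le\norm{W\dot P}_1$. Put
$\Theta=\theta_\lambda(X)$. Differentiating $(X+b)P=\Id-\Theta$ gives
\[
W\dot P=(\Id-\Theta)^{-1}(X+b)\dot P=-(\Id-\Theta)^{-1}(\dot\Theta+\dot XP).
\]
Here $\norm{(\Id-\Theta)^{-1}}_\infty\le3$ and $\norm P_\infty\le1/b$ by
\eqref{eq:resolvent}.

To bound $\dot\Theta$, let $B=\Id-X$ and let $\Delta_l$ be the derivative of
$T_l(B)$. The Chebyshev recurrence gives $\Delta_0=0$, $\Delta_1=\dot B$, and
$\Delta_{l+1}=2B\Delta_l-\Delta_{l-1}+2\dot BT_l(B)$. By induction,
\[
\Delta_k=U_{k-1}(B)\dot B+2\sum_{l=1}^{k-1}U_{k-1-l}(B)\,\dot B\,T_l(B).
\]
Hence
$\norm{\Delta_k}_1\le\bigl(k+2\sum_{l=1}^{k-1}(k-l)\bigr)\norm{\dot X}_1
=k^2\norm{\dot X}_1$. Since $1+T_k(1+b)\ge k^2b$, we get
$\norm{\dot\Theta}_1\le\norm{\dot X}_1/b$, and so
$\norm{W\dot P}_1\le6\norm{\dot X}_1/b$. The second term of \eqref{eq:dF}
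therefore has absolute value at most
\[
C\norm{\dot X}_1\int_0^1\frac{\mathrm d\lambda}{\lambda+\eta}
=C\log(1+k^2)\,\norm{\dot X}_1 .\qedhere
\]
\end{proof}

\end{document}
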